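# Limits of Approximate Optimization on Completely Unimodal Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Björklund, Sandberg and Vorobyov accelerate their algorithms for completely unimodal pseudo-boolean functions by starting from the best of many random vertices. This step ignores unimodality: on any function, $2^r$ samples are likely to reach the best $2^{-r}$ fraction of the $n$-cube.

We prove that no polynomial black-box algorithm does more than polynomially better, even if every evaluation returns the exact rank of the vertex. Once $r/\log n$ exceeds a constant, reaching the best $2^{-r}$ fraction with probability $1/2$ requires $n^{\Omega(\log(r/\log n))}$ evaluations. Thus polynomially many evaluations suffice if and only if $r=O(\log n)$.

We also prove that the sampling cannot be derandomized. Every deterministic algorithm with polynomially many evaluations sees, on some completely unimodal function, only vertices among the $(2-\eta)^n$ worst, where $\eta>0$ depends on the degree of the polynomial. Finally, we determine up to a polynomial factor the rank that a fixed sample of $2^s$ vertices can guarantee, for $s\ge n/3$.

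The main construction extends a recent lower bound of Baligács, Disser and Mosis from edge directions to function values and ranks.

## 1 Introduction

A function on the Boolean hypercube is *completely unimodal* if it has exactly one local maximum on every face. Björklund, Sandberg & Vorobyov (2002) number the vertices $1,\dots,2^n$ in order of value and measure the progress of an algorithm by this rank. Their best bounds for switching algorithms come from two phases. Blind sampling finds a vertex of high rank, and iterative improvement covers the remaining ranks. Only the second phase uses complete unimodality.

This raises two questions about the first phase. Can an algorithm that exploits unimodality reach high ranks much faster than blind sampling? Can a deterministic algorithm at least match blind sampling? For polynomial black-box algorithms we answer both negatively.

### 1.1 The Lower Bounds

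An algorithm works in rounds. In each round it names some vertices and learns their exact ranks. Let $n$ be large and $1\le\ell\le(\log n)/20$. Consider algorithms with at most $n^{\ell/3}$ rounds and at most $Q\le 2^{n^{1/4}}$ evaluations in total.

**Randomized algorithms** (Theorem 6.1). For $2\le r\le n/8$, the worst-case probability of evaluating one of the $2^{n-r}$ best vertices is at most
$$2Q\exp(-r/16^{\ell+2})+2^{-n^{1/4}}.$$
Blind sampling succeeds with probability about $\min(1,Q2^{-r})$. So polynomially many rounds can gain only a constant factor in the exponent. In particular, the best $2^{-r}$ fraction is reachable with polynomially many evaluations exactly when $r=O(\log n)$ (Corollary 6.2).

**Deterministic algorithms** (Theorem 7.1). In the worst case, every evaluated vertex has rank at most $2^{(1-16^{-\ell-3})n}$. A single random guess is then better, with probability exponentially close to one, than everything the algorithm has seen.

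For nonadaptive samples we also treat exponential sizes (Theorem 7.2). For example, any fixed set of $2^{0.46n}$ vertices, the sample size in Theorem 5.1 of Björklund et al., can lie entirely among the $2^{0.996n}$ worst.

### 1.2 Earlier Work and the Method

Sampling followed by local search was analysed by Aldous (1983). Judging a solution by its rank is known as domination analysis (Glover & Punnen 1997).

The known lower bounds for arbitrary algorithms on completely unimodal cubes concern finding the exact optimum from edge directions. Schurr & Szabó (2004) proved a deterministic $\Omega(n^2/\log n)$ bound. Batziou, Fearnley, Hollender & Savani (2026) obtained it for randomized algorithms by planting a hidden absorbing face. The strongest bound, and the work closest to ours, is the randomized $n^{\Omega(\log n)}$ bound of Baligács, Disser & Mosis (2026). The best upper bound is $e^{\sqrt{(2+o(1))n}}$ (Hansen & Zwick 2026). Zwick (2026) asks whether access to function values helps.

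These lower bounds are stated for an oracle that reveals no values, whereas the sampling phase compares distant vertices. Moreover, padding an $r$-dimensional instance of Baligács et al. gives only $r^{\Omega(\log r)}$ queries. This is superpolynomial in $n$ only for $r=2^{\omega(\sqrt{\log n})}$, far above the true threshold $\log n$.

The recursion of Section 4 is the amplification scheme of Baligács et al.: a random target, random blocks of coordinates, and a fresh instance behind the first block close to the target. Our *cores* play the role of their certified edges. We add two tools. The *templates* of Section 3 let us plant a set while preserving function values. The reduction of Section 5 then turns values into ranks. This needs an argument, because an exact rank counts vertices that the algorithm has never seen.

## 2 Preliminaries

### 2.1 Functions and Ranks

For a finite ordered set $S$ of coordinates let $\mathcal H(S)=\{0,1\}^S$, and let $\mathcal H(n)=\mathcal H(\{1,\dots,n\})$. Write $\Delta(x,c)$ for the set of coordinates in which $x$ and $c$ differ. Logarithms are binary.

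A *CUPBF* is an injective function on a cube with exactly one local maximum on each face. It is *normalized* if its values are $1,\dots,2^n$, which we then call *ranks*. An edge traversed towards its larger value is *improving*. We use two known facts.

1. A CUPBF also has exactly one local minimum on each face (Hammer, Simeone, Liebling & de Werra 1988).
2. Every set of coordinates is the set of improving directions of exactly one vertex (Williamson Hoke 1988).

**Words as values.** In Sections 3 and 4, values are binary words, compared lexicographically, and juxtaposition means concatenation. A word-valued CUPBF must have no value that is a prefix of another. Padding with zeros then gives integers in the same order.

Let $\langle x,c\rangle$ be the word whose $i$-th bit is 1 iff $x_i=c_i$. The function $x\mapsto\langle x,c\rangle$ is a CUPBF whose improving edges all lead towards $c$.

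**Closed sets.** A set of vertices is *closed* for $f$ if no improving edge leaves it. A *down-set* is a possibly empty family $\mathcal P$ of subsets of $S$ that contains all subsets of its members. The set
$$V(c,\mathcal P)=\{x:\Delta(x,c)\in\mathcal P\}$$
is closed for $\langle\cdot,c\rangle$.

### 2.2 Algorithms

A *$(T,Q)$-algorithm* evaluates at most $Q$ vertices in at most $T$ rounds, whatever answers it receives. Each round may depend on all earlier answers, and computation is free. An algorithm *finds* a vertex if it evaluates it.

The improving directions at a vertex cost $n+1$ evaluations in one round. The model therefore covers all five algorithms of Björklund et al., with or without sampling.

### 2.3 Auxiliary Lemmas

The first two lemmas are versions, with values, of the product and replacement constructions of Schurr & Szabó (2004).

**Lemma 2.1** *Let $K\subseteq S$ and $a\in\mathcal H(K)$. For each $z\in\mathcal H(K)$ let $f_z$ be a CUPBF on $\mathcal H(S\setminus K)$. Then $f(z,y)=\langle z,a\rangle f_z(y)$ is a CUPBF. Its improving edges are the steps towards $a$ in $K$ and the improving edges of the functions $f_z$.*

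**Proof.** The description of the edges is immediate. A local maximum of a face must agree with $a$ on the free coordinates in $K$. This determines $z$, and then $f_z$ determines $y$. □

**Lemma 2.2** *Let $W$ be closed for two CUPBFs $f$ and $g$ on the same cube. The function equal to $1g(x)$ on $W$ and to $0f(x)$ elsewhere is a CUPBF. At vertices of $W$ it has the same improving edges as $g$.*

**Proof.** The last claim holds because $W$ is closed for $g$. A face that misses $W$ is ordered by $f$.

Suppose a face meets $W$. Following improving edges from a vertex of $W$ shows that its $f$-maximum and its $g$-maximum both lie in $W$. Hence each of its vertices outside $W$ has an $f$-improving edge in the face, and this edge remains improving. The $g$-maximum is therefore the only local maximum. □

**Lemma 2.3** *Fix $x\in\mathcal H(w)$ and a set $A$ of at least $\delta w$ coordinates. Choose independently a uniform vertex $c$ and a uniform $k$-element set $C$ of coordinates. Then $X=|A\cap C\cap\Delta(x,c)|$ satisfies*
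$$\Pr[X<\delta k/4]\le e^{-\delta k/16}.$$

**Proof.** Let $\theta=(1+1/e)/2<11/16$. Given $C$, the expectation of $e^{-X}$ is $\theta^{|A\cap C|}$. The average of this over $C$ is the $k$-th elementary symmetric mean of $w$ numbers, equal to $\theta$ on $A$ and to 1 elsewhere. By Maclaurin's inequality it is at most $(1-5\delta/16)^k\le e^{-5\delta k/16}$. Apply Markov's inequality. □

## 3 Templates

A template is a CUPBF together with a rule for making any set $V(c,\mathcal P)$ closed. The rule specifies which values stay unchanged.

**Definition 3.1** A *template* $\Theta$ on $S$ gives each $x\in\mathcal H(S)$:

- a nonempty chain $A_1(x)\supseteq\dots\supseteq A_p(x)$ of subsets of $S$, where $p$ may depend on $x$;
- a *default word* $h(x)$;
- words $h_i(x,c)$ for $1\le i\le p$ and $c\in\mathcal H(S)$.

For a vertex $c$ and a down-set $\mathcal P$, *test $i$ succeeds* at $x$ if $A_i(x)\cap\Delta(x,c)\in\mathcal P$. Put $\Theta[c,\mathcal P](x)=h_i(x,c)$ for the first successful test $i$, and $\Theta[c,\mathcal P](x)=h(x)$ if no test succeeds.

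We require, for all $c$ and $\mathcal P$, that $\Theta[c,\mathcal P]$ be a CUPBF for which $V(c,\mathcal P)$ is closed.

The last set of the chain is $\operatorname{core}(x)$. The template is *short* if all its words have length at most $3|S|$.

Since $\mathcal P$ is a down-set,
$$\operatorname{core}(x)\cap\Delta(x,c)\notin\mathcal P\quad\Longrightarrow\quad\Theta[c,\mathcal P](x)=h(x)\ \text{ and }\ x\notin V(c,\mathcal P).\tag{1}$$

On $S=\emptyset$ we use the trivial template, with $A_1=\emptyset$ and empty words. All our other templates arise from it by two operations.

### 3.1 Branching

Let $\emptyset\ne K\subseteq S$ and $a\in\mathcal H(K)$. For each $z\in\mathcal H(K)$ let $\Theta_z$ be a template on $S\setminus K$, with data $A^z_i,h^z_i,h^z$.

*Branching on $K$ towards $a$* gives the vertex $x=(z,y)$ the following data, where $E=\Delta(z,a)$.

- The first set is $E\cup(S\setminus K)$, with word $1\langle x,c\rangle$.
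- The further sets are $E\cup A^z_i(y)$, with words $0\langle z,a\rangle h^z_i(y,c)$.
- The default word is $0\langle z,a\rangle h^z(y)$.

Here and below, $c$ and $a$ are restricted to the relevant coordinates without comment.

**Lemma 3.2** *Branching yields a template, with $\operatorname{core}(z,y)=\Delta(z,a)\cup\operatorname{core}_{\Theta_z}(y)$. If all $\Theta_z$ are short, its words have length at most $3|S|-1$.*

**Proof.** The claims on cores and lengths follow from the definition, since $|K|\ge1$. Fix $c$ and $\mathcal P$, and define the down-sets
$$\mathcal P_z=\{B\subseteq S\setminus K:\ (\Delta(z,a)\cap\Delta(z,c))\cup B\in\mathcal P\}.\tag{2}$$
By Lemma 2.1, $f(z,y)=\langle z,a\rangle\,\Theta_z[c,\mathcal P_z](y)$ is a CUPBF.

Let $J=\{i\in K:a_i\ne c_i\}$. The set $W$ on which the first test succeeds has two descriptions:
$$W=\{x:\Delta(x,c)\setminus J\in\mathcal P\}=\{(z,y):y\in V(c,\mathcal P_z)\}.$$
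By the first description, $W$ is closed for $\langle\cdot,c\rangle$. By the second, it is closed for $f$. Indeed, a step towards $a$ cannot shrink $\mathcal P_z$, and an improving step in $y$ cannot leave $V(c,\mathcal P_z)$.

The function defined by the new data equals $1\langle x,c\rangle$ on $W$ and $0f(x)$ elsewhere. It is a CUPBF by Lemma 2.2. Finally, $V(c,\mathcal P)\subseteq W$, and improving edges at vertices of $W$ lead towards $c$. Thus $V(c,\mathcal P)$ is closed. □

Taking $K=S$ gives the *linear template towards $a$*, whose core at $x$ is $\Delta(x,a)$.

### 3.2 Gates

Partition $S$ into nonempty sets $C_0,C_1,\dots,C_m$, and call $C_1,\dots,C_m$ *columns*. Put $S_0=S$ and $S_j=S\setminus(C_1\cup\dots\cup C_j)$. Let $\tau>0$, and let $a\in\mathcal H(S)$ be zero on $C_0$.

A vertex $x$ *passes at column $j$* if $j\ge1$ is the least index with $|\Delta(x,a)\cap C_j|<\tau$. If there is no such index, $x$ *fails*.

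**Lemma 3.3** *Let $\Theta$ be a short template on $S\setminus C_0$, with default words $h_\Theta$. Let $\Theta_j$ be a short template on $S_j$ for $1\le j\le m$. There is a short template on $S$, called the gate, with the following properties.*

1. *Suppose $x$ passes at column $j$. Its default word is a prefix determined by $x$, $a$ and the columns, followed by the default word of $x|_{S_j}$ in $\Theta_j$. Its core is the union of $\Delta(x,a)\setminus S_j$ and the core of $x|_{S_j}$ in $\Theta_j$.*
2. *Suppose $x$ fails. Its core has at least $\tau m$ elements, and its default word does not depend on $\Theta_1,\dots,\Theta_m$.*
3. *Let $y=x|_{S\setminus C_0}$. If $\operatorname{core}_\Theta(y)\cap\Delta(y,a)$ has at least $\tau$ elements in every column, then $x$ fails and its default word is $00\langle x|_{C_0},0\rangle h_\Theta(y)$.*

**Proof.** We build two auxiliary templates, glue their functions, and check that the result has the form of Definition 3.1.

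*The auxiliary templates.* Let $\Theta^\circ$ arise by branching on $C_0$ towards 0, with $\Theta$ in every branch. Denote its data by $A^\circ_i,h^\circ_i,h^\circ$.

Let $\Gamma_m$ be the linear template towards $a$ on $S_m=C_0$. For $j=m,\dots,1$, obtain $\Gamma_{j-1}$ on $S_{j-1}$ by branching on $C_j$ towards $a$. Branch $z$ receives $\Theta_j$ if $|\Delta(z,a)|<\tau$, and $\Gamma_j$ otherwise. Put $\Gamma=\Gamma_0$. In $\Gamma$, the core of a failing vertex $x$ is $\Delta(x,a)$.

*Claim.* For every $c$ and every down-set $\mathcal P$ on $S_j$, the set
$$W_j=\{x:|\Delta(x,a)\cap C_i|<\tau\text{ for some }i>j\}\ \cup\ \{x:\Delta(x,a)\cap\Delta(x,c)\in\mathcal P\}$$
is closed for $\Gamma_j[c,\mathcal P]$.

We use downward induction on $j$. By the proof of Lemma 3.2, an improving edge of $\Gamma_j[c,\mathcal P]$ is of one of three kinds.

- It ends at a vertex where the first test succeeds. That vertex lies in the second part of $W_j$.
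- It is a step towards $a$. Such a step preserves both parts of $W_j$.
- It is an improving edge inside a branch $z$, which is possible only for $j<m$. If the branch carries $\Theta_{j+1}$, it lies entirely in $W_j$. Otherwise it meets $W_j$ in the set $W_{j+1}$ for the down-set $\mathcal P_z$ of (2), which is closed by induction.

This proves the claim.

*The glued function.* Fix $c$ and $\mathcal P$ on $S$, and define the down-sets
$$\mathcal G=\{B:|B\cap C_j|<\tau\text{ for some }j\ge1\},\qquad \mathcal P'=\mathcal G\cup\{B:B\setminus\Delta(a,c)\in\mathcal P\}.$$
For $B\subseteq\Delta(x,a)$ we have
$$B\setminus\Delta(a,c)=B\cap\Delta(x,c).\tag{3}$$
Hence $W_0=V(a,\mathcal P')$. This set is closed for $\Theta^\circ[a,\mathcal P']$ by Definition 3.1, and for $\Gamma[c,\mathcal P]$ by the claim. By Lemma 2.2,
$$F(x)=\begin{cases}1\,\Gamma[c,\mathcal P](x),&x\in W_0,\\ 0\,\Theta^\circ[a,\mathcal P'](x),&x\notin W_0\end{cases}$$
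is a CUPBF. The set $V(c,\mathcal P)$ lies in $W_0$ and is closed for $\Gamma[c,\mathcal P]$, so it is closed for $F$.

*The template data.* A passing vertex always lies in $W_0$. It receives its chain and all its words from $\Gamma$, the words prefixed by 1.

For a failing vertex $x$, let $i_0$ be the last index with $A^\circ_{i_0}(x)\cap\Delta(x,a)\notin\mathcal G$, or 0 if there is none. Give $x$ the following data.

- First comes its chain from $\Gamma$, with the words prefixed by 1. This chain ends in $\Delta(x,a)$.
- Then come the sets $A_i^\circ(x)\cap\Delta(x,a)$ for $1\le i\le i_0$, with words $0h^\circ_i(x,a)$.
- The default word is $0\,\Theta^\circ[a,\mathcal G](x)$.

These data do not depend on $\mathcal P$, and we check that they produce $F(x)$. A test of the first group succeeds exactly when $x\in W_0$, and the word obtained is then $F(x)$.

Suppose $x\notin W_0$. By (3), for $i\le i_0$ the $i$-th test of the second group succeeds exactly when test $i$ of $\Theta^\circ[a,\mathcal P']$ does. If none of these succeeds, then $\Theta^\circ[a,\mathcal P']$ and $\Theta^\circ[a,\mathcal G]$ agree at $x$. Both stop at test $i_0+1$ if that test exists, and both return $h^\circ(x)$ otherwise.

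*The three properties.* Property 1 follows from Lemma 3.2. The core of a failing vertex is not in $\mathcal G$, which with the form of its default word gives property 2. Property 3 is (1) applied to $\Theta^\circ[a,\mathcal G]$. Both $\Gamma$ and $\Theta^\circ$ arise by branching and we added one bit, so the gate is short. □

## 4 A Hard Random Template

Fix a bound $Q$ on the number of evaluations. A random short template on $w$ coordinates is *$(T,\delta,\varepsilon)$-hard* if every $(T,Q)$-algorithm that is answered with default words finds a vertex with $|\operatorname{core}|<\delta w$ with probability at most $\varepsilon$.

**Lemma 4.1** *Let $w=mk$. If there is a $(T,\delta,\varepsilon)$-hard template on $w$ coordinates, then on $2w$ coordinates there is one that is*
$$\big(\lceil m/2\rceil T,\ \ \delta/16,\ \ m(\varepsilon+Qme^{-\delta k/16})\big)\text{-hard}.$$

**Proof.** Put $\tau=\delta k/4$. For each *stage* $t=1,\dots,m$ draw independently:

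- a copy $\Theta^t$ of the given template;
- a uniform vertex $a^t\in\mathcal H(w)$;
- a uniform ordered partition of $\{1,\dots,w\}$ into $m$ columns of size $k$.

We define templates $\Theta(t,S)$ recursively. If $|S|\le w$, take the linear template towards 0. Otherwise identify the first $w$ elements of $S$ with $1,\dots,w$, and let $C_0$ be the rest of $S$. Take the gate with the columns of stage $t$, with $a^t$ extended by zeros, with $\Theta=\Theta^t$, and with $\Theta_j=\Theta(t+1,S_j)$.

The new template is $\Theta(1,\{1,\dots,2w\})$. Each pass removes at least one column, so $m$ stages suffice.

*Small cores require many passes.* A vertex passes some number $s$ of stages. It then either fails a stage or arrives at a linear template.

In the first case its core has at least $\tau m$ elements. In the second case at least $m$ columns have been removed. All but $s$ of them contain at least $\tau$ disagreements with the corresponding $a^t$, and these belong to the core by property 1.

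Thus a vertex whose core is smaller than $\tau m/2=(\delta/16)\cdot2w$ passes more than $m/2$ stages.

*Each pass costs $T$ rounds.* Fix the random bits of the algorithm. Let $E_t$ be the event that no vertex evaluated in the first $tT$ rounds passes stage $t$, and let $E_0$ be the sure event. It suffices to show
$$\Pr[E_{t-1}\setminus E_t]\le\varepsilon+Qme^{-\delta k/16}.\tag{4}$$

The answer at a vertex that does not reach stage $t$ depends only on the earlier stages. So $E_{t-1}$ is determined by those stages. Fix them so that $E_{t-1}$ holds.

Consider an auxiliary run of $tT$ rounds. Vertices that do not reach stage $t$ receive their true answers. A vertex that reaches stage $t$ receives its prefix from the earlier stages, followed by the word in property 3.

This run is independent of $a^t$ and of the columns of stage $t$. It consults the default words of $\Theta^t$ only in its last $T$ rounds. With probability at least $1-\varepsilon$, therefore, every vertex $y$ consulted in $\Theta^t$ has a core of size at least $\delta w$.

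Given this, apply Lemma 2.3 to each of the at most $Q$ such vertices and each of the $m$ columns. Except with probability $Qme^{-\delta k/16}$, every set $\operatorname{core}(y)\cap\Delta(y,a^t)$ has at least $\tau$ elements in every column.

By property 3, all auxiliary answers are then true, and no evaluated vertex passes stage $t$. Hence the real run coincides with the auxiliary run, and $E_t$ holds. This proves (4). Summing (4) over $t\le\lceil m/2\rceil$ completes the proof. □

**Proposition 4.2** *Let $n$ be sufficiently large, $d=\lfloor n/8\rfloor$, and $1\le\ell\le(\log n)/20$ an integer. Put $\gamma=16^{-\ell}/8$. For $Q\le2\cdot2^{n^{1/4}}$ there is an $(n^{\ell/3},\gamma,2^{-n^{1/4}})$-hard template on $d$ coordinates.*

**Proof.** Let $k=\lceil\sqrt n\,\rceil$, $m_0=\lfloor d/(2^\ell k)\rfloor$ and $w_0=m_0k$. Since $2^\ell\le n^{1/20}$, we have $m_0\ge2n^{1/3}$.

The linear template towards a uniform vertex of $\mathcal H(w_0)$ is $(1,1/4,Qe^{-w_0/16})$-hard, by Lemma 2.3 with all coordinates in $A$ and $C$. Apply Lemma 4.1 to it $\ell$ times, always with columns of size $k$. The result has $2^\ell w_0\in[d/2,d]$ coordinates. It withstands at least $(m_0/2)^\ell\ge n^{\ell/3}$ rounds, with $\delta=16^{-\ell}/4$.

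Throughout, $\delta\ge n^{-1/5}/4$. Put $\varepsilon_0=Qn\exp(-n^{3/10}/64)$. The initial error is at most $\varepsilon_0$, and each application replaces an error $\varepsilon$ by at most $n(\varepsilon+\varepsilon_0)$. The final error is at most $(2n)^\ell\varepsilon_0\le2^{-n^{1/4}}$.

If any of the $d$ coordinates are unused, branch on them towards 0, with the same template in every branch. This only enlarges cores and adds a known prefix to the answers. □

## 5 From Values to Ranks

Replacing values by ranks could disclose a planted set, because a rank depends on the whole function. We avoid this by interleaving many shifted copies of $f(x)-f(x')$. The antisymmetry of this difference makes the unknown counts cancel.

**Lemma 5.1** *Let $n\ge7d+2$, $N=n-2d$ and $M=2^{3d}$. Let $f:\mathcal H(d)\to\{0,\dots,M-1\}$ be a CUPBF. Let $V$ be closed for $f$, with both $V$ and its complement $L$ nonempty. Let $\sigma:L\times L\to\{1,\dots,|L|^2\}$ be a bijection. For $y\in\mathcal H(N)$, let $t(y)$ be one plus the number with binary digits $y$.*

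*There is a normalized CUPBF $\rho$ on $\mathcal H(n)=\mathcal H(d)\times\mathcal H(d)\times\mathcal H(N)$ such that, whenever $x,x'\in L$,*
$$\rho(x,x',y)=|L||V|2^N+|L|^2\big(f(x)-f(x')+t(y)-1\big)+\sigma(x,x').\tag{5}$$
*All ranks in (5) are at most $|L|2^{n-d+1}$ and at most $2^n-|V|2^{n-d-1}$.*

**Proof.** Put $\Phi=f(x)-f(x')+t(y)$. Its three summands are CUPBFs in disjoint variables. So $\Phi$ differs on the ends of each edge and has one local maximum on each face. It suffices to find a numbering that increases along all improving edges of $\Phi$.

Call a vertex *low* if $x\in L$ and $x'\in V$, *middle* if $x,x'\in L$, and *high* if $x\in V$. Since $V$ is closed, improving edges never go backwards in the order low, middle, high.

Let $p=|L|^2\le4^d$, and let $b=|L||V|2^N$ be the number of low vertices. There are at least $2^N\ge4M4^d$ low vertices, and at least that many high ones.

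*Middle vertices.* Number them by (5). These numbers are distinct, increase with $\Phi$, and lie in the interval
$$(\,b-pM,\ \ b+p2^N+pM\,].$$
Here $b+p2^N=|L|2^{n-d}=2^n-|V|2^{n-d}$, and $pM\le2^N/4$. This gives both stated bounds. It also shows that the lowest $2M4^d$ ranks and the highest $2M4^d$ ranks are unused.

For each pair $x,x'\in L$, the function $\Phi$ takes every value from $M+1$ to $2^N-M$. Hence all ranks in $(b+pM,\ b+p(2^N-M)]$ are used. The number of middle vertices with $\Phi\le M$ is
$$\sum_{x,x'\in L}\big(M-f(x)+f(x')\big)=pM.$$
So exactly $b$ ranks below this fully used interval are unused.

*Low and high vertices.* Give these $b$ ranks to the low vertices, and the remaining unused ranks to the high vertices. Within each class, sort by $t(y)$ and then by $f(x)-f(x')$, breaking ties arbitrarily. The numbering now increases along improving edges within a class, and along those from low to high.

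An edge from low to middle has the same $y$ at both ends. If $t(y)>2M$, its middle end has $\Phi>M$ and so lies above all low vertices. If $t(y)\le2M$, its low end has one of the lowest $2M4^d$ ranks and so lies below all middle vertices.

Now take an edge from middle to high. If $t(y)\le2^N-2M$, its middle end has $\Phi\le2^N-M$ and so lies below all high vertices. Otherwise its high end has one of the highest $2M4^d$ ranks and so lies above all middle vertices. □

## 6 Randomized Algorithms versus Blind Sampling

**Theorem 6.1** *Let $n$ be sufficiently large. Let $\ell$ and $r$ be integers with $1\le\ell\le(\log n)/20$ and $2\le r\le n/8$, and let $Q\le2^{n^{1/4}}$. For every randomized $(n^{\ell/3},Q)$-algorithm there is a normalized CUPBF on $\mathcal H(n)$ on which it finds one of the $2^{n-r}$ best vertices with probability at most*
$$2Q\exp(-r/16^{\ell+2})+2^{-n^{1/4}}.$$

**Proof.** Draw a template $\Theta$ from Proposition 4.2, for $2Q$ evaluations. Pad its words to $3d$ bits and read them as integers.

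Independently draw a uniform $c\in\mathcal H(d)$ and a uniform set $R$ of $r-1$ coordinates. Put
$$\mathcal P=\{B:B\cap R=\emptyset\},\qquad f=\Theta[c,\mathcal P],\qquad V=V(c,\mathcal P).$$
Then $V$ is a face with $2^{d-r+1}$ vertices. Let $\rho$ be given by Lemma 5.1, with $\sigma$ uniformly random. None of the $2^{n-r}$ best vertices of $\rho$ has $x,x'\in L$.

Consider a simulated run that answers $(x,x',y)$ by formula (5), with the default function $h$ in place of $f$. Whenever a new pair $(x,x')$ appears, the simulation draws $\sigma(x,x')$ uniformly from the unused numbers in $\{1,\dots,|L|^2\}$. The sizes $|L|$ and $|V|$ are fixed in advance. So this run is independent of $c$ and $R$, and it is an $(n^{\ell/3},2Q)$-algorithm for $h$.

Except with probability $2^{-n^{1/4}}$, all vertices at which it consults $h$ have cores of size at least $\gamma d$. By Lemma 2.3, except with further probability
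$$2Qe^{-\gamma(r-1)/16}\le2Q\exp(-r/16^{\ell+2}),$$
each such vertex $x$ has $\operatorname{core}(x)\cap\Delta(x,c)\cap R\ne\emptyset$. By (1), it then lies in $L$ and satisfies $f(x)=h(x)$.

As long as all consulted vertices have these two properties, the simulated answers have the same distribution as the real ones, because $\sigma$ is a uniform bijection. So we may couple the two runs to coincide on this event, and the real run then evaluates only vertices with $x,x'\in L$. Averaging over $\rho$ yields a single function with the stated bound. □

**Corollary 6.2** *Let $q(n,r)$ be the least number of evaluations with which a randomized algorithm finds one of the $2^{n-r}$ best vertices, with probability at least $1/2$, on every normalized CUPBF. There is a constant $u_0$ such that, for large $n$ and integers $r$ with $u_0\log n\le r\le n$,*
$$n^{\Omega(\log(r/\log n))}\le q(n,r)\le2^r.$$
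*In particular, $q(n,r(n))$ is polynomially bounded if and only if $r(n)=O(\log n)$.*

**Proof.** For every $r$, blind sampling gives the upper bound, since $(1-2^{-r})^{2^r}<1/2$.

For the lower bound put $r'=\min(r,\lfloor n/8\rfloor)$ and $u=r'/\log n$, so that $u\ge r/(9\log n)$. Apply Theorem 6.1 to $r'$, with $\ell=\lfloor(\log u)/20\rfloor$ and $Q=\lfloor n^{\ell/3}\rfloor$. Since $16^\ell\le u^{1/5}$, the success probability is at most
$$2n^{\ell/3}\exp\big(-u^{4/5}(\log n)/256\big)+2^{-n^{1/4}}.$$
This is below $1/2$ when $u_0$ is large. Hence $q(n,r)\ge q(n,r')>n^{\ell/3}$. □

**Remark.** For $r=n$ the corollary gives $n^{\Omega(\log n)}$ evaluations for exact maximization. This is the order obtained by Baligács et al., now for an oracle that returns exact ranks.

## 7 Deterministic Algorithms

Against a deterministic algorithm, the planted set may be chosen after the run. It can then cover almost the whole cube.

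**Theorem 7.1** *Let $n$ be sufficiently large, $1\le\ell\le(\log n)/20$ an integer, and $Q\le2^{n^{1/4}}$. For every deterministic $(n^{\ell/3},Q)$-algorithm there is a normalized CUPBF on $\mathcal H(n)$ on which every evaluated vertex has rank at most $2^{(1-16^{-\ell-3})n}$.*

**Proof.** Take $d$ and $\gamma$ from Proposition 4.2, and put $s=\lfloor\gamma d/8\rfloor$. Note that $\gamma d=\Omega(n^{4/5})$.

Simulate the algorithm as in Theorem 6.1, with two changes. Use $|L|=2^{d-s}$ and $|V|=2^d-|L|$ in (5). Let $\sigma$ number the pairs in order of first appearance.

This simulation is deterministic. By Proposition 4.2, we can therefore fix a template $\Theta$ for which all consulted vertices $x_1,x_2,\dots$, at most $2Q$ in number, have cores of size at least $\gamma d$.

We have $2Qe^{-\gamma d/16}<1$. By Lemma 2.3 with $k=w=d$, there is a vertex $c$ for which every set
$$B_i=\operatorname{core}(x_i)\cap\Delta(x_i,c)$$
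has at least $\gamma d/4$ elements. Let $\mathcal P$ consist of the sets that contain no $B_i$, and put $f=\Theta[c,\mathcal P]$. By (1), $f(x_i)=h(x_i)$ and $x_i\notin V(c,\mathcal P)$ for all $i$.

The complement of $V(c,\mathcal P)$ has at most $2Q\,2^{d-\gamma d/4}\le2^{d-s}$ vertices. Remove vertices from $V(c,\mathcal P)$ in increasing order of $f$ until the complement $L$ has exactly $2^{d-s}$ vertices. The remaining set $V$ is still closed.

Extend $\sigma$ to a bijection on $L\times L$, and apply Lemma 5.1. The simulated answers are the true ranks in the resulting function. They are at most $2^{n-s+1}$, and $s-1\ge16^{-\ell-3}n$ for large $n$. □

The samples used by Björklund et al. are larger than $2^{n^{1/4}}$, but they are nonadaptive. For such samples an elementary argument gives nearly matching bounds. Write $\beta(n,s)=\sum_{i=0}^s\binom ni$.

**Theorem 7.2** *Let $s$ be an integer with $n/3\le s\le n$.*

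1. *For every set $X$ of at most $2^s$ vertices there is a normalized CUPBF on which all of $X$ has rank at most $(n+1)\beta(n,s)$.*
2. *Some set of at most $2n2^s$ vertices contains, for every normalized CUPBF, a vertex of rank at least $\beta(n,s)$.*

**Proof.** For part 1, choose $c$ uniformly and put
$$L=\{z:\Delta(z,c)\supseteq\Delta(x,c)\text{ for some }x\in X\}.$$
Then $X\subseteq L$, and the complement of $L$ is closed for $\langle\cdot,c\rangle$. By Lemma 2.2, some CUPBF gives $L$ the lowest $|L|$ ranks.

The vertex that agrees with $c$ exactly on a set $A$ belongs to $L$ iff some $x\in X$ agrees with $c$ on $A$. This has probability at most $\min(1,2^{s-|A|})$. The terms $\binom ni2^{-i}$ decrease for $i\ge n/3$, so
$$\mathbb E|L|\le\beta(n,s)+\sum_{i>s}\binom ni2^{s-i}\le(n+1)\beta(n,s).$$

For part 2 we use the standard random construction of a set meeting every face of codimension $s$ (cf. Kleitman & Spencer 1973). There are at most $3^n$ faces, and $2n2^s$ random vertices miss a given face of codimension $s$ with probability at most $e^{-2n}$. So such a set exists.

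By fact 2 of Section 2.1, exactly $\beta(n,s)$ vertices have at least $n-s$ improving directions. The best of them, $v$, has rank at least $\beta(n,s)$. By fact 1, $v$ is the minimum of the face spanned by $n-s$ of its improving directions. Our set meets that face. □

**Remark.** For $s=\lceil0.46n\rceil$ and large $n$, the bound in part 1 is below $2^{0.996n}$. A random sample of this size is expected to come within $2^{0.54n}$ ranks of the top.

## 8 Conclusions

1. On completely unimodal functions, polynomially many evaluations reach the best $2^{-r}$ fraction of the cube exactly when polynomially many blind samples do. This holds even when evaluations return exact ranks.

2. The randomness in the sampling phase is essential. A deterministic algorithm with polynomially many evaluations can be confined to an exponentially small set of worst vertices.

3. A fixed sample that guarantees a vertex in the better half of the cube needs $2^{(1/2-o(1))n}$ vertices, and $2^{(1/2+o(1))n}$ suffice, by Theorem 7.2.

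4. These are black-box bounds. We do not claim that the hard functions arise from games or linear programs. The adaptive bounds allow at most $2^{n^{1/4}}$ evaluations, so they do not show that the exponential running times of Björklund et al. are tight.

5. For $r=\omega(\log n)$, the growth of $q(n,r)$ remains open between $n^{\Omega(\log(r/\log n))}$ and $\min(2^r,2^{O(\sqrt n)})$.
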